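# Asymptotically Optimal Independent Noise for Differential Privacy: Hidden Convexity and the Transition from Laplace to Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which noise is most accurate under $(\epsilon,\delta)$-differential privacy when the coordinates of a query are perturbed independently, each with an arbitrary distribution of its own. We show that the optimal error lies between two values of one convex program, up to an additive term of the size of the sensitivities. For coordinate-wise sensitivities and small $\epsilon+\delta$, the program yields log-concave noise within a factor $1+O(\epsilon+\delta)$ of the best independent noise, in every dimension and every absolute error norm. For mean squared error it can be approximated in polynomial time. We also evaluate the optimal mean squared error up to a factor $1+o(1)$, provided that $L=\log(\epsilon/\delta)\to\infty$ and that $\epsilon$ is negligible against both $L$ and the ratio of the $\ell_1$- to the $\ell_2$-sensitivity. It is achieved by a family of densities that runs from Gaussian to Laplace. In this regime we give necessary and sufficient conditions for optimally scaled Laplace or Gaussian noise to be asymptotically best among independent noises. For $K$ equal sensitivities, the Laplace threshold is $L/K=2-\gamma_{\mathrm E}$, where $\gamma_{\mathrm E}$ is Euler's constant.

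**Index Terms**—Differential privacy, independent noise, sensitivity profile, convex optimization, log-concave distributions.

## I. Introduction

Most differentially private (DP) releases of a vector add independent noise to its coordinates [2]. Muthukrishnan and Kalyani [1] pointed out that this noise should follow the *sensitivity profile* $\lambda=(\lambda_1,\dots,\lambda_K)$, where $\lambda_i$ bounds the effect of one record on coordinate $i$. They found the best scales for Gaussian noise and for pure-DP Laplace noise, and showed that Laplace noise can win in high dimensions. They left open the use of different types of noise on different coordinates, and asked for a framework in which such mixtures can be analyzed tightly.

This article treats that problem with no restriction on the types. We optimize over all product distributions and prove converse bounds that hold uniformly in $K$ and $\lambda$.

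### A. Prior works

For one coordinate the privacy constraint is convex in the noise law. Staircase noise is optimal for $\delta=0$ [3], truncated Laplace noise is asymptotically optimal at high privacy [4], and the optimum can be approximated by linear programs [5]. For several independent coordinates the constraint involves the product of the marginal laws, and these methods no longer apply.

Existing work takes one of three routes.

- It tunes a parametric family [1], [10]–[13].
- It searches numerically, without a guarantee of global optimality [6].
- It optimizes a surrogate for the privacy constraint. The Kullback–Leibler divergence gives the cactus mechanism [7], Fisher information gives the Schrödinger mechanisms [8], and Gilani *et al.* [9] minimize a Rényi divergence numerically.

The last route is the closest to Section IV. The first two surrogates are justified in a limit of many identical coordinates, and the Rényi divergence gives a sufficient condition for privacy. For Euclidean sensitivity and $K\to\infty$, optimality properties of the Gaussian are proved in [14], [15]. To our knowledge, no earlier converse is asymptotically sharp over all product noises and all profiles when $\delta>0$.

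Several of our tools are borrowed. Describing a density as a function of its quantile is classical [16], and this function is concave exactly for log-concave laws [17]. Related ideas appear in M-estimation [19] and in the study of canonical noise distributions [18]. The linearization of the privacy loss by the score is used in [8], [14]. Section IV uses the moments accountant [21] and Cramér's change of measure, which [22] applies to privacy accounting.

### B. Motivations

Comparing Laplace with Gaussian noise does not tell us whether either is any good. The better of the two mechanisms of [1] can in fact exceed the optimal mean squared error (MSE) by a factor of order $\log(\epsilon/\delta)$, as Remark 3 shows. Proposing further families cannot settle the matter either. One needs a lower bound for every independent noise and a way to find noise that meets it.

### C. Outline of our results

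(i) For all $K$, $\lambda$, $\epsilon>0$ and $\delta\in[0,1)$, we bracket the optimal error of independent noise by a convex program (Theorem 2). The bracket closes to a factor $1+O(\epsilon+\delta)$ at high privacy, whatever the ratio $\delta/\epsilon$.

(ii) A weaker bracket holds for every sensitivity set that is closed under shrinking and negating coordinates, such as $\ell_q$-balls and the sets produced by per-layer clipping (Theorem 3).

(iii) For coordinate-wise sensitivities and MSE, the program can be solved within a factor $1+\eta$ in $\mathrm{poly}(K,1/\eta)$ operations (Theorem 8).

(iv) In the same setting, under the small-$\delta$ regime stated in the abstract, we give a first-order exact formula for the optimal error and identify noise that achieves it (Lemma 9 and Theorem 10).

(v) In that regime, we characterize the profiles for which each mechanism of [1] is asymptotically optimal among independent noises (Theorem 12).

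### D. Basic notations

Logarithms are natural and $[a]_+=\max(a,0)$. Products and quotients of vectors are coordinate-wise, and $\|\lambda\|_{2/3}=(\sum_i\lambda_i^{2/3})^{3/2}$. The variables $U,U_i$ are uniform on $(0,1)$ and $R,R_i$ are uniform signs, all independent. Integrals without limits are over $(0,1)$. The letters $c,C$ denote positive universal constants.

### E. Organization of the paper

Section II sets up the problem. Section III derives the convex program and its converse. Section IV evaluates the program for small $\delta$. Sections V and VI discuss limitations and conclude. The appendices contain deferred proofs and the algorithm.

## II. Background and score curves

### A. Independent additive noise

A compact set $\mathcal S\subset\mathbb R^K$ is *solid* if $v\in\mathcal S$ and $|v_i'|\le|v_i|$ for all $i$ imply $v'\in\mathcal S$. Its profile is $\lambda_i=\max_{v\in\mathcal S}|v_i|$, which we assume positive. The setting of [1] is the *box* $\prod_i[-\lambda_i,\lambda_i]$.

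**Definition 1.** Let $\epsilon>0$ and $0\le\delta<1$. A random vector $T$ is *$(\epsilon,\delta)$-DP noise for $\mathcal S$* if
$$\mathbb P\{T+v\in A\}\le e^\epsilon\,\mathbb P\{T\in A\}+\delta$$
for all $v\in\mathcal S$ and all Borel sets $A$.

Fix $p\ge1$ and an *absolute* norm $\|\cdot\|$, meaning a norm that is nondecreasing in the absolute value of each coordinate. Put $\mathrm{err}(T)=(\mathbb E\|T\|^p)^{1/p}$. This covers the root MSE and the expected maximum error. When the norm is a weighted $\ell_p$-norm with the same $p$, we speak of *weighted $\ell_p^p$-error*. Our problem is

$$\text{(P1)}\qquad \mathrm{OPT}=\inf\{\mathrm{err}(T):\ T\text{ is }(\epsilon,\delta)\text{-DP for }\mathcal S,\ \ T_1,\dots,T_K\text{ independent}\}.$$

The $T_i$ need not be symmetric or have densities.

**Remark 1.** Additivity costs nothing if the true response $z$ ranges over all of $\mathbb R^K$. Suppose that a DP mechanism $\mathcal M$ randomizes each $z_i$ independently. Draw $z$ uniformly from $[-n,n]^K$. Then $\mathcal M(z)-z$ has independent coordinates and is $(\epsilon,\delta+o(1))$-DP noise as $n\to\infty$. Any weak limit point is feasible for (P1), with error at most the worst-case error of $\mathcal M$.

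### B. Score curves

**Definition 2.** A *score curve* is a nonincreasing, integrable, nonzero function $y:(0,1)\to[0,\infty)$. It defines
$$J_y(s)=\int_0^sy(t)\,dt,\qquad q_y(s)=\int_s^1\frac{dt}{J_y(t)},\qquad \sigma(y)=\Big(\int q_y^2\Big)^{1/2}.$$
Its *noise* is $X=R\,q_y(U)$ and its *score* is $Y=R\,y(U)$.

For example, $y\equiv1/\beta$ gives Laplace noise of scale $\beta$. We drop the subscript $y$ when it is clear. Since $J$ is concave and nondecreasing,
$$\tfrac st\,J(t)\le J(s)\le J(t)\qquad(0<s\le t\le1).\tag{1}$$

**Lemma 1.**

(a) $X$ has an even, log-concave, absolutely continuous density $g$, and $-g'(X)/g(X)=Y$.

(b) For each $s$, the map $y\mapsto q_y(s)$ is convex, and $q_{ay}=q_y/a$ for $a>0$.

(c) We have $\int yq=1$ and
$$\sigma(y)^2=\iint\frac{\min(r,s)}{J(r)J(s)}\,dr\,ds.\tag{2}$$

*Proof.* The tail $G(x)=\mathbb P\{|X|>x\}$ is the inverse of $q$, so $G'=-J(G)$. Hence $g(x)=\frac12J(G(|x|))$, which vanishes at the ends of the support because $J(0)=0$. Differentiating gives $g'(x)=-\operatorname{sgn}(x)\,y(G(|x|))\,g(x)$, which proves (a). Part (b) holds because $J$ is linear in $y$ and $1/J$ is convex in $J$. Part (c) is Fubini's theorem. ∎

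The formulas of Definition 2 make sense for any integrable $y$ with $J>0$ on $(0,1]$. Replacing such a $y$ by the nonincreasing rearrangement of $|y|$ preserves the law of $Y$ and does not increase $q$.

## III. Optimal independent noise through convex programming

### A. The convex program

For $\gamma\ge0$, let $V(\epsilon,\gamma)$ be the value of

$$\text{(P2)}\qquad\begin{array}{rl}\inf\limits_{y_1,\dots,y_K}&\mathrm{err}\big(q_{y_1}(U_1),\dots,q_{y_K}(U_K)\big)\\[1ex]\text{subject to}&\mathbb E\Big[\sum_iv_iR_i\,y_i(U_i)-\epsilon\Big]_+\le\gamma\quad\text{for all }v\in\mathcal S,\end{array}$$

where the $y_i$ are score curves. We write $Y_i=R_iy_i(U_i)$.

The objective is convex by Lemma 1(b), since the norm is absolute. The constraints are jointly convex in $(y_1,\dots,y_K)$, because the product measure is now fixed and the curves enter through a sum. For the box, convexity in $v$ and the symmetry of the $Y_i$ leave only the constraint $v=\lambda$.

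Define
$$\gamma_-=\frac{\delta\,\epsilon}{e^\epsilon-1},\qquad\gamma_+=\frac{\delta\cosh(\epsilon/2)}{1-\delta}.$$
At $\epsilon=0.5$ and $\delta=10^{-6}$, these are about $0.77\delta$ and $1.03\delta$.

**Theorem 2.** For any solid $\mathcal S$, every feasible point of (P2) with $\gamma=\gamma_-$ gives $(\epsilon,\delta)$-DP noise $X_i=R_iq_{y_i}(U_i)$. If $\mathcal S$ is the box, then
$$V(\epsilon,\gamma_+)-2\|\lambda\|\ \le\ \mathrm{OPT}\ \le\ V(\epsilon,\gamma_-).$$

**Theorem 3.** For any solid $\mathcal S$, put $\Lambda=\mathrm{err}\big((\lambda_i(1-\log U_i))_{i\le K}\big)$. Then
$$\sqrt{V(\epsilon,\gamma_+)}-\sqrt{5\Lambda}\ \le\ \sqrt{\mathrm{OPT}}\ \le\ \sqrt{V(\epsilon,\gamma_-)}.$$

**Corollary 4.**

(a) For the box and $\epsilon+\delta\le c$, we have $V(\epsilon,\gamma_-)\le(1+C(\epsilon+\delta))\,\mathrm{OPT}$.

(b) For any solid set, weighted $\ell_p^p$-error and $p(\epsilon+\delta)\le c$, the same holds with the factor $1+C\sqrt{p(\epsilon+\delta)}$.

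Thus symmetric log-concave noise is optimal among independent noises up to these factors. If $\mathcal S$ and the norm are invariant under permutations, this noise can be taken identically distributed.

*Proof.* Dividing all curves by $a\ge1$ divides the left side of each constraint by at least $a$. Hence
$$V(\epsilon,\gamma_-)\le\frac{\cosh(\epsilon/2)(e^\epsilon-1)}{\epsilon(1-\delta)}\,V(\epsilon,\gamma_+).$$
The constraint with $v$ equal to $\lambda_i$ in coordinate $i$ and zero elsewhere gives $\lambda_iJ_{y_i}(1)=\mathbb E|\lambda_iY_i|\le\epsilon+2\gamma$. By (1), $q(s)\ge(1-s)/J(1)$. Jensen's inequality therefore gives
$$V(\epsilon,\gamma)\ge\frac{\|\lambda\|}{2\epsilon+4\gamma}.\tag{3}$$
Parts (a) and (b) follow from Theorems 2 and 3, since $\Lambda\le(1+p)\|\lambda\|$ in case (b). For the last claim, average a feasible point over all permutations and use convexity. ∎

Two known cases are visible in (P2). For the box with $\gamma=0$, the constraint is $\sum_i\lambda_i\sup y_i\le\epsilon$, so constant curves, that is, Laplace noises, are best. For $K=\lambda_1=1$, the constraint is $J(s)\le\epsilon s+2\gamma$. The limiting case of equality with $\gamma=\gamma_-$ is the truncated Laplace noise of [4].

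### B. Privacy of feasible points

Let $g$ be the joint density of $X$. Fix $v\in\mathcal S$ and a Borel set $A$, and put $\phi(t)=\int_Ag(x-tv)\,dx$. By Lemma 1(a), $g$ has an integrable weak gradient. So $\phi$ is absolutely continuous and
$$\phi'(t)=\mathbb E\Big[\mathbf 1_A(X+tv)\sum_iv_iY_i\Big]\le\epsilon\,\phi(t)+\gamma_-.$$
Integration gives $\phi(1)\le e^\epsilon\phi(0)+\gamma_-(e^\epsilon-1)/\epsilon=e^\epsilon\phi(0)+\delta$. This proves the privacy claim and the upper bounds in Theorems 2 and 3.

### C. Converse

We must turn arbitrary private noise into score curves. Its own score is of no use, because a private density can oscillate on scales much finer than the sensitivity. Instead, we round the noise and interpolate its probabilities geometrically.

Let $T$ be a symmetric real variable with an everywhere positive density, and let $G(x)=\mathbb P\{|T|>x\}$. For a step $v>0$, let $N$ be the integer nearest to $T/v$. Put
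$$m_k=\mathbb P\{N=k\},\qquad \ell_k=\log\frac{m_k}{m_{k+1}},\qquad h(x)=\frac{\sinh(x/2)}{x/2}=\int\cosh(tx/2)\,dt.$$
Define the even probability density
$$\hat g(k+t)=\frac{m_k^{1-t}m_{k+1}^{t}}Z\quad(k\in\mathbb Z,\ 0\le t\le1),\qquad Z=\sum_k\sqrt{m_km_{k+1}}\;h(\ell_k).$$
The interval $(k,k+1)$ has mass $\sqrt{m_km_{k+1}}\,h(\ell_k)/Z$, and $-\hat g'/\hat g=\ell_k$ on it. Let $y^{(v)}$ be the score curve for which $vY$ has the law of $-\hat g'/\hat g$ under $\hat g$.

The first lemma shows that little accuracy is lost.

**Lemma 5.** For $q=q_{y^{(v)}}$ and $0\le x\le x'$,
$$q(G(x))\le x+2v,\qquad q(G(x'))-q(G(x))\le x'-x+5v.$$

*Proof.* By scaling, take $v=1$. Put $\hat G(x)=2\int_x^\infty\hat g$. The value $J(s)$ is the largest integral of $|\hat g'|$ over a set of $\hat g$-mass $s$. Thus
$$2\hat g(x)\le2\int_x^\infty|\hat g'|\le J(\hat G(x)).\tag{4}$$
Consequently $x\mapsto q(\hat G(x))$ is 1-Lipschitz, and it vanishes at $0$.

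The *linear* interpolation of $(m_k)$ is the density of $N+W$, where $W$ is independent and triangular on $[-1,1]$. Put $H(x)=\mathbb P\{|N+W|>x\}$. Since $|N+W-T|\le3/2$,
$$H(x+\tfrac32)\le G(x)\le H([x-\tfrac32]_+).$$
The inequality of arithmetic and geometric means gives $Z\hat G\le H$, and in particular $Z\le1$. On $(j,j+1)$, the integral of the linear interpolation exceeds that of $Z\hat g$ by at most $\frac12|m_j-m_{j+1}|$. Hence, for integers $k\ge0$, (4) gives
$$H(k)\le Z\Big(\hat G(k)+\int_k^\infty|\hat g'|\Big)\le Z\big(\hat G(k)+\tfrac12J(\hat G(k))\big).\tag{5}$$

At $k=0$, (5) yields $\log(1/Z)\le J(1)/2$. By (1), it follows that $q(Zs)\le q(s)+\frac12$ for all $s$. Therefore
$$q(G(x))\le q\big(Z\hat G(x+\tfrac32)\big)\le q\big(\hat G(x+\tfrac32)\big)+\tfrac12\le x+2.\tag{6}$$

For the second claim, take $k=\lfloor[x-\frac32]_+\rfloor\ge x-\frac52$. By (5), $G(x)\le\hat G(k)+\frac12J(\hat G(k))$. Since $J$ is nondecreasing, $q(G(x))\ge q(\hat G(k))-\frac12$. Subtract this from the middle bound in (6) at $x'$, and use the Lipschitz property. ∎

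The second lemma is the main step. It transfers privacy with no loss that accumulates over the coordinates.

**Lemma 6.** Let $T$ be $(\epsilon,\delta)$-DP for $\mathcal S$, with independent symmetric coordinates that have positive densities. Let $v\in\mathcal S$ have nonnegative entries. For each $v_i>0$, construct $y_i=y_i^{(v_i)}$ from $T_i$. Then
$$\mathbb E\Big[\sum_{i:\,v_i>0}v_iY_i-\epsilon\Big]_+\le\gamma_+.$$

*Proof.* Discard the coordinates with $v_i=0$. Let $P$ and $Q$ be the laws of $(N_i)_i$ and $(N_i-1)_i$. They arise by rounding $T$ and $T-v$, so
$$\sum[P-e^\epsilon Q]_+\le\delta,\qquad\sum[Q-e^\epsilon P]_+\le\delta.$$
Write $\ell=\log(P/Q)=\sum_i\ell^{(i)}$, where $\ell^{(i)}$ is the term from coordinate $i$. Put $B=\sum\sqrt{PQ}$. Under the probability measure $M=\sqrt{PQ}/B$, the $\ell^{(i)}$ are independent. They are also symmetric, because $k\mapsto-k-1$ exchanges $m_k$ and $m_{k+1}$. By construction,
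$$\mathbb E\Big[\sum_iv_iY_i-\epsilon\Big]_+=\frac B{\prod_iZ_i}\ \mathbb E_M\Big([\ell-\epsilon]_+\prod_ih(\ell^{(i)})\Big).\tag{7}$$

Condition on $a_i=|\ell^{(i)}|$, so that $\ell$ is distributed as $\sum_iR_ia_i$. We apply Chebyshev's association inequality twice. The functions $t\mapsto\cosh(ta_i/2)$ are positive and nondecreasing, so
$$\mathbb Eh(\ell)=\int\prod_i\cosh(ta_i/2)\,dt\ge\prod_ih(a_i).$$
Both $h(\ell)$ and $[|\ell|-\epsilon]_+$ are nondecreasing in $|\ell|$, and $\ell$ is symmetric, so
$$\mathbb E\big([\ell-\epsilon]_+h(\ell)\big)\ge\mathbb E[\ell-\epsilon]_+\ \mathbb Eh(\ell).$$
Replacing $\prod_ih(\ell^{(i)})$ by $h(\ell)$ can therefore only increase (7).

Since $(1-e^{-x})/x$ is decreasing, $[\ell-\epsilon]_+h(\ell)\le[e^{\ell/2}-e^{\epsilon-\ell/2}]_+$. Also $\prod_iZ_i\ge B$, because $h\ge1$. Hence (7) is at most
$$B^{-1}\sum[P-e^\epsilon Q]_+\le\delta/B.$$
Finally, checking the cases $|\ell|\le\epsilon$ and $|\ell|>\epsilon$ shows that, pointwise,
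$$P+Q-[P-e^\epsilon Q]_+-[Q-e^\epsilon P]_+\le2\cosh(\epsilon/2)\sqrt{PQ}.$$
Summing gives $B\ge(1-\delta)/\cosh(\epsilon/2)$. ∎

*Proof of the lower bound in Theorem 2.* Let $T$ be feasible for (P1). Multiplying its coordinates by independent signs preserves independence and error. It also preserves privacy, because $\mathcal S$ is invariant under sign changes. Adding independent Gaussian noise of arbitrarily small variance then makes the densities positive, at arbitrarily small cost.

Take $y_i=y_i^{(\lambda_i)}$. By Lemma 6, these curves are feasible for (P2) with $\gamma_+$. The variables $U_i=G_i(|T_i|)$ are independent and uniform, and Lemma 5 gives
$$q_{y_i}(U_i)\le|T_i|+2\lambda_i\qquad\text{for all }i.$$
Thus $V(\epsilon,\gamma_+)\le\mathrm{err}(T)+2\|\lambda\|$. ∎

For Theorem 3, a single curve must serve all steps $v_i\le\lambda_i$. Appendix A constructs it.

### D. Computation

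For the rest of the article, except in the proof of Theorem 3, **$\mathcal S$ is the box and $\mathrm{err}$ is the root MSE**. The objective of (P2) is then $(\sum_i\sigma(y_i)^2)^{1/2}$.

**Lemma 7.** Let $0<\eta\le\frac12$ and $s_j=(1+\eta)^{-j}$. Let $n$ be the first index with $s_n\le\eta^2/6$, so that $s_n\ge\eta^2/9$. Replace a score curve $y$ by its averages $\bar y$ on the cells $(0,s_n)$ and $(s_{j+1},s_j)$, $0\le j<n$. This preserves feasibility in (P2), and $\sigma(\bar y)\le(1+2\eta)\sigma(y)$.

*Proof.* Feasibility follows from the conditional Jensen inequality. The function $J_{\bar y}$ interpolates $J$ linearly, so (1) gives $J_{\bar y}\ge J/(1+\eta)$ on $[s_n,1]$ and $J_{\bar y}(s)\ge sJ(1)$ everywhere. Hence
$$q_{\bar y}(s)\le(1+\eta)q(s)+[\log(s_n/s)]_+/J(1).$$
The last term has $L^2$-norm $\sqrt{2s_n}/J(1)$. This is at most $\eta\,\sigma(y)$, because $q(s)\ge(1-s)/J(1)$. ∎

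**Theorem 8.** A feasible point of (P2) with error at most $(1+\eta)V(\epsilon,\gamma)$ can be found with $\mathrm{poly}(K,1/\eta)$ arithmetic operations and evaluations of elementary functions.

The proof is in Appendix B. The resulting densities are piecewise exponential and are sampled directly as $R\,q(U)$.

## IV. Analysis and utility for small $\delta$

### A. A family between Gaussian and Laplace

For $u>0$, define
$$\psi(u)=\inf_{\sigma(y)\le1}\log\mathbb Ee^{uY}=\inf_{\sigma(y)\le1}\log\int\cosh(uy),$$
and put $c_0=2-\gamma_{\mathrm E}=1.4227\ldots$, where $\gamma_{\mathrm E}$ is Euler's constant.

**Lemma 9.**

(a) The infimum is attained by a unique curve. Its noise $X_u$ has unit variance and a positive density $g_u$. For some $b_u>0$ and all $x\ge0$,
$$\sinh\Big(-u\,\frac{g_u'(x)}{g_u(x)}\Big)=b_u\int_0^x\frac1{g_u(t)}\int_t^\infty r\,g_u(r)\,dr\,dt.\tag{8}$$
Moreover, $-\log g_u(x)\sim(2/u)\,x\log x$ as $x\to\infty$.

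(b) The function $\psi$ is convex and differentiable, and $\log\cosh u\le\psi(u)<u^2/2$.

(c) The function $D(u)=\sqrt2\,u-\psi(u)$ is concave and nondecreasing, with $D(0+)=0$ and $D(\infty)=c_0$.

(d) $X_u$ converges in law to the standard Gaussian as $u\to0$, and to the unit-variance Laplace law as $u\to\infty$.

The proof is in Appendix A. By (8), each $g_u$ is differentiable at the origin. Its tails are lighter than exponential but heavier than those of any generalized Gaussian with exponent above one. So $g_u$ is not a generalized Gaussian [10], [11], and it is not among the sub-Gaussian noises of [12], [13].

### B. The optimal mean squared error

For $L>0$, put
$$\Psi_L(\lambda)=\inf_{u\in(0,\infty)^K}\Big(L+\sum_i\psi(u_i)\Big)\,\|\lambda/u\|_2.\tag{9}$$

**Theorem 10.** Suppose that $\delta>0$ and $L=\log(\epsilon/\delta)\ge2$. Put $\xi=\sqrt{(\log L)/L}+\epsilon/L$. For every $K$ and $\lambda$,
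$$(1-C\xi)\frac{\Psi_L(\lambda)}\epsilon-2\|\lambda\|_2\ \le\ \mathrm{OPT}\ \le\ \Big(1+\frac\epsilon L\Big)\frac{\Psi_L(\lambda)}\epsilon.$$
The upper bound comes from the independent noises
$$T_i=\frac{\theta\lambda_i}{u_i}X_{u_i},\qquad\theta=\frac1\epsilon\Big(L+\epsilon+\sum_j\psi(u_j)\Big),\tag{10}$$
which are $(\epsilon,\delta)$-DP for every $u$.

*Proof.* Write $S=\sum_i\lambda_iY_i$. For the noise (10), $\log\mathbb Ee^{\theta S}=\sum_i\psi(u_i)$. Since $[x]_+\le e^{\theta x}/\theta$ and $\theta\epsilon\ge1$,
$$\mathbb E[S-\epsilon]_+\le\epsilon e^{-L-\epsilon}=\delta e^{-\epsilon}\le\gamma_-.$$
Theorem 2 gives privacy. The error is $\theta\|\lambda/u\|_2$, which proves the upper bound.

For the lower bound we may assume that $\xi$ is small. Then $L$ is large and $\delta\le1/e$. The number $H=\log(\epsilon/\gamma_+)$ lies between $L-\epsilon/2-1$ and $L$, and (9) gives $\Psi_H\ge(H/L)\Psi_L$. By Theorem 2, it remains to show that
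$$\epsilon V(\epsilon,\gamma_+)\ge\big(1-C\sqrt{(\log H)/H}\big)\Psi_H.\tag{11}$$

Take feasible curves and apply Lemma 7 with $\eta=1/H$. This multiplies the error by at most $1+2/H$. Now each $Y_i$ equals its maximum with probability at least $e^{-m}$, where $m=\log(18H^2)$.

Let $\kappa_i(\theta)=\log\mathbb Ee^{\theta\lambda_iY_i}$ and $\kappa=\sum_i\kappa_i$. The variables $W_i=\theta\lambda_iY_i-\kappa_i(\theta)$ satisfy $W_i\le m$. Let $\mathbb P_\theta$ be the product measure with density $e^{\sum_iW_i}$, and put $I(\theta)=\mathbb E_\theta\sum_iW_i\ge0$.

For $z\le m$ we have $z^2\le(2+m)(z-1+e^{-z})$. For $z\le0$ this is Taylor's inequality, and for $z\ge0$ it follows from $e^{-z}\ge(2-z)/(2+z)$. Since $\mathbb E_\theta e^{-W_i}=1$, we obtain
$$\operatorname{Var}_\theta\Big(\sum_iW_i\Big)\le(2+m)\,I(\theta).$$

Set $r=\sqrt{2(2+m)H}$ and $H'=H-r-\log(2H^2)>0$. Let $\theta$ be the largest number in $(0,H^2/\epsilon]$ with $I(\theta)\le H'$. By Chebyshev's inequality, the event $A=\{|\sum_iW_i-I|\le r\}$ has $\mathbb P_\theta(A)\ge\frac12$. Hence
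$$\mathbb P(A)\ge\tfrac12e^{-I-r}\ge H^2e^{-H}.$$
On $A$ we have $\theta S\ge\kappa+I-r$. The constraint $\mathbb E[S-\epsilon]_+\le\epsilon e^{-H}$ therefore implies
$$\kappa+I-r-\theta\epsilon\le\theta\epsilon/H^2\le1.$$
Either $I=H'$ or $\theta\epsilon=H^2$. In both cases,
$$H+\kappa\le\big(1+C\sqrt{(\log H)/H}\big)\,\theta\epsilon.$$

Put $u_i=\theta\lambda_i/\sigma(y_i)$. Then $\kappa_i\ge\psi(u_i)$, and $\theta\|\lambda/u\|_2$ is the error of the curves. Substituting in (9) proves (11). ∎

**Remark 2.** By Lemma 9(c) and Hölder's inequality, $\Psi_L=\sqrt2\|\lambda\|_{2/3}$ if $L\ge c_0K$. If $L<c_0K$, a large multiple of $u=\lambda^{2/3}$ gives a strictly smaller value. The infimum is then attained: the objective blows up when some $u_i\to0$, and its lower limit is at least $\sqrt2\|\lambda\|_{2/3}$ when some $u_i\to\infty$. Stationarity gives
$$u_i^3\,\psi'(u_i)\propto\lambda_i^2.$$
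So more sensitive coordinates receive strictly larger $u_i$, and hence a different shape, further toward the Laplace end of the family.

### C. When Laplace or Gaussian noise is optimal

Order the profile so that $\lambda_1\ge\lambda_2\ge\cdots$. Write $\lambda_{\le n}$ for its first $n$ entries and $\lambda_{>n}$ for the rest, which may be empty.

**Lemma 11.** For every integer $n\ge1$,
$$\min\Big(1,\frac L{c_0n}\Big)\sqrt2\,\|\lambda_{\le n}\|_{2/3}\ \le\ \Psi_L\ \le\ 3\big(\|\lambda_{\le n}\|_{2/3}+\sqrt L\,\|\lambda_{>n}\|_1\big).\tag{12}$$
If $n\ge4L$, then also
$$\Psi_L\ge\frac{\sqrt{2L}\,\|\lambda_{>n}\|_1}{1+2L/n}.\tag{13}$$

The proof is in Appendix A. For $L\ge2$ and $n=\lceil4L\rceil$, the lemma shows that the right side of (12) is within a universal factor of $\Psi_L$. The same split into head and tail governs Rademacher sums [20]. In particular, $\Psi_L\ge c\|\lambda\|_1$.

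Now consider any sequence of problems $(K,\lambda,\epsilon,\delta)$ with
$$L=\log(\epsilon/\delta)\to\infty,\qquad\epsilon/L\to0,\qquad\epsilon\|\lambda\|_2/\|\lambda\|_1\to0.\tag{14}$$
For equal sensitivities, the last condition is $\epsilon=o(\sqrt K)$. Under (14), Theorem 10 gives
$$\mathrm{OPT}=(1+o(1))\,\Psi_L(\lambda)/\epsilon.$$

The Laplace mechanism of [1] has root MSE $\sqrt2\|\lambda\|_{2/3}/\epsilon$. Its Gaussian mechanism has root MSE $\|\lambda\|_1/\mu_0$. By [1, Appendix A], $\mu_0$ is determined by $\delta=\int_0^{\mu_0}\varphi(\epsilon/a-a/2)\,da$, where $\varphi$ is the standard Gaussian density. Substituting $a=\epsilon t$ shows that $\mu_0\sim\epsilon/\sqrt{2L}$ under (14). We call a mechanism *asymptotically optimal* if its root MSE is $(1+o(1))\mathrm{OPT}$.

**Theorem 12.** Assume (14).

(a) The Laplace mechanism of [1] is asymptotically optimal if and only if, for every fixed $a>1$,
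$$\sum_{i>\lceil aL/c_0\rceil}\lambda_i^{2/3}=o\Big(\sum_i\lambda_i^{2/3}\Big).$$

(b) The Gaussian mechanism of [1] is asymptotically optimal if and only if, for every fixed $a>0$,
$$\sum_{i\le aL}\lambda_i=o\Big(\sum_i\lambda_i\Big).$$

(c) For every profile, independent Laplace noise with suitable scales is $(\epsilon,\delta)$-DP and has MSE at most $(2+o(1))\,\mathrm{OPT}^2$.

*Proof.* (a) Put $n=\lceil aL/c_0\rceil$. Sufficiency follows from (12) by letting $a\downarrow1$.

For necessity, suppose that along a subsequence the indices $i>n$ carry a share at least $\beta>0$ of $\sum_i\lambda_i^{2/3}$. Choose $A$ with $D(A)>c_0/a$. Take $u_i\propto\lambda_i^{2/3}$ with $\sum_{i>n}u_i=nA$, so that $\sum_iu_i\le nA/\beta$.

We claim that $\sum_iD(u_i)\ge nD(A)$. If $u_n\ge A$, the first $n$ terms give this. Otherwise, concavity gives $D(u_i)\ge u_iD(A)/A$ for $i>n$, and these terms give it. Since $L\le c_0n/a$ and $\|u\|_1\|\lambda/u\|_2=\|\lambda\|_{2/3}$, we obtain
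$$\Psi_L\le\Big(\sqrt2-\frac{\beta\,(D(A)-c_0/a)}A\Big)\|\lambda\|_{2/3}.$$
This improves on Laplace noise by a constant factor.

(b) Sufficiency follows from (13) with $n=\lfloor aL\rfloor$ by letting $a\to\infty$.

For necessity, suppose that the indices $i\le aL$ carry a share at least $\beta>0$ of $\|\lambda\|_1$. Put $u_i^2=2L\lambda_i/\|\lambda\|_1$, so that $\|\lambda/u\|_2=\|\lambda\|_1/\sqrt{2L}$. The indices with $u_i^2\ge\beta/a$ contribute at least $\beta L$ to $\sum_iu_i^2=2L$.

The function $\psi$ is continuous, strictly below $u^2/2$, and at most $\sqrt2u$. So there is $b=b(\beta,a)>0$ with $\psi(u_i)\le(\frac12-b)u_i^2$ on these indices. Hence
$$\Psi_L\le(1-b\beta/2)\sqrt{2L}\,\|\lambda\|_1.$$

(c) In (10), replace $X_{u_i}$ by Laplace noise of scale one. Its variance is $2$ and its score is $\pm1$. Since $\log\cosh u_i\le\psi(u_i)$, the privacy proof is unchanged. ∎

For example, let $\lambda_i=1$ for all $i$ and $L/K\to t\in(0,\infty)$, with $\epsilon=o(\sqrt K)$. By convexity, equal $u_i$ are best in (9), so
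$$\frac{\epsilon\,\mathrm{OPT}}{K^{3/2}}\longrightarrow\inf_{u>0}\frac{t+\psi(u)}u.$$
This limit equals the Laplace value $\sqrt2$ exactly when $t\ge2-\gamma_{\mathrm E}$. For every smaller $t>0$, it is strictly below both $\sqrt2$ and the Gaussian value $\sqrt{2t}$.

**Remark 3.** Let $\epsilon\le1$, $L\to\infty$ and $K\ge L^2$. Take $\lambda_1=1$ and all other $\lambda_i=1/(K\sqrt L)$. Then (12) with $n=1$ gives $\mathrm{OPT}^2=O(\epsilon^{-2})$. Both mechanisms of [1] have MSE $\Omega(L\epsilon^{-2})$.

## V. Discussions

The resource-allocation view of [1] uses one additive budget for Laplace noise and another for Gaussian noise. Theorem 10 supplies a common one: a coordinate with standard deviation $\sigma_i$ consumes $\psi(\theta\lambda_i/\sigma_i)$. This cost is asymptotically quadratic for small arguments and linear for large ones. Under (14), no other choice of independent noises and no sharper accounting improves the MSE to first order.

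The results have three limitations.

1. **Optimality is among independent noises.** Dependent noise can be better. For unit sensitivities and $\delta=0$, the density proportional to $e^{-\epsilon\|t\|_\infty}$ [23], [24] has variance $(K+1)(K+2)/(3\epsilon^2)$ per coordinate, against $2K^2/\epsilon^2$ for Laplace noise.
2. **At fixed $(\epsilon,\delta)$ we bracket the optimum and do not determine it.** Some correction such as the additive term in Theorem 2 is necessary, because staircase noise beats Laplace noise at $K=1$ and $\delta=0$ [3].
3. **Formula (9) is only a first-order statement in $L$.** For moderate $\delta$, one should solve (P2) itself.

## VI. Conclusions and future directions

Written in terms of score curves, the choice of independent noise becomes a convex problem, with a loss that vanishes at high privacy uniformly in the dimension. Under (14), its solution gives the optimal MSE for coordinate-wise sensitivities to first order, and shows when Laplace or Gaussian noise already achieves it.

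Two questions remain open. One is a comparable reduction when $\epsilon$ is as large as $\log(1/\delta)$, where the shapes of [3] and [7] should appear. The other is whether the additive loss of Theorem 2 holds for all solid sets.

## Appendix A: Deferred proofs

*Proof of the lower bound in Theorem 3.* Make $T$ symmetric with positive densities, as for Theorem 2. Fix a coordinate and drop its index. Put
$$J=\inf_{0<v\le\lambda}J_{y^{(v)}}.$$
For $w>0$, the second inequality of Lemma 5 and the monotonicity of $J_{y^{(v)}}$ give
$$J(G(x))\ge\frac{G(x)-G(x+w)}{w+5\lambda}>0.\tag{15}$$
The function $J$ is concave and nondecreasing, with $J(0+)=0$. So $J=J_y$ for a score curve $y$.

For $t\ge0$ we have $\mathbb E[Y-t]_+=\frac12\max_s(J(s)-ts)$. By symmetry, $Y$ is therefore below the score of every $y^{(v)}$ in the convex order. This order is preserved by scaling and by independent sums. Lemma 6 now shows that the curves constructed for all the coordinates satisfy every constraint of (P2) with $\gamma_+$.

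Let $s=G(x)$ and $G(x+w)\le r<s$. By (1) and (15),
$$q(r)-q(s)\le\frac s{J(s)}\log\frac sr\le(w+5\lambda)\frac{\log(s/r)}{1-r/s}\le(w+5\lambda)\Big(1+\log\frac sr\Big).$$
Sum this over the consecutive intervals of length at most $w$ from $0$ to $|T|$. With $U=G(|T|)$ and $w=5\lambda/\eta$, we get
$$q(U)\le(1+\eta)\Big(|T|+\frac{5\lambda}\eta(1-\log U)\Big).$$
Thus $V(\epsilon,\gamma_+)\le(1+\eta)(\mathrm{OPT}+5\Lambda/\eta)$ for all $\eta>0$. The infimum of the right side is $(\sqrt{\mathrm{OPT}}+\sqrt{5\Lambda})^2$. ∎

*Proof of Lemma 9.* (a) A minimizing sequence consists of monotone functions with $\int\cosh(uy)$ bounded. By Helly's theorem and uniform integrability, a subsequence converges almost everywhere and in $L^1$. Fatou's lemma shows that the limit is feasible and minimizing. It is unique by strict convexity of $\cosh$. It has $\sigma(y)=1$, since otherwise it could be scaled down.

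By the observation after Lemma 1, this curve also minimizes among all integrable $y$ with $J>0$. We may thus perturb it by any bounded function $f$ supported away from $0$. By (2), the derivative of $\sigma^2$ in direction $f$ is
$$-2\int f(t)\int_t^1\frac{1}{J(s)^2}\int_0^sq(r)\,dr\,ds\,dt.$$
The Lagrange multiplier rule makes $\sinh(uy(t))$ a positive multiple of the inner double integral. Substituting $t=G(x)$ and $J=2g_u$ gives (8) on the support.

Write $\rho=-g_u'/g_u$ and $\tau(x)=g_u(x)^{-1}\int_x^\infty rg_u(r)\,dr$. By (8), $\rho$ is positive and increasing for $x>0$. Hence $\tau(x)=O(1+x)$, and (8) gives $u\rho(x)\le2\log(1+x)+O(1)$. In particular, $g_u$ cannot reach zero at a finite point. For large $x$,
$$\tau(x)\ge x\int e^{-t\rho(x+1)}dt=\Omega(x/\log x).$$
A second use of (8) gives $u\rho(x)\sim2\log x$, and integration gives the tail.

(b) Let $\sigma(y_1),\sigma(y_2)\le1$ and $u=tu_1+(1-t)u_2$. By Lemma 1(b), the curve $(tu_1y_1+(1-t)u_2y_2)/u$ has $\sigma\le1$. Hölder's inequality then gives convexity of $\psi$. At each $u$, the smooth function $u'\mapsto\log\mathbb Ee^{u'Y}$ of the minimizer touches $\psi$ from above, so $\psi$ is differentiable.

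Since $\int yq=1$, the bound $\sigma(y)\le1$ implies $\int y^2\ge1$. Convexity of $x\mapsto\cosh\sqrt x$ gives $\psi(u)\ge\log\cosh u$. The Gaussian gives the value $u^2/2$, and by (a) it is not the minimizer.

(c) The curve $y\equiv\sqrt2$ shows that $D\ge0$. A nonnegative concave function on $(0,\infty)$ is nondecreasing, and $D(0+)=0$ by (b).

Put $w(s)=x(x+2)/4$, where $x=\log(1/s)$. Then $\int w=1$. With $a(s)=J(s)/s$, Fubini's theorem gives $\int wy=\frac12\int a(s)(1-\log s)\,ds$. By (2) and the inequality $1/(ab)\ge3-a-b$,
$$\sigma(y)^2=\iint\frac{dr\,ds}{\max(r,s)\,a(r)a(s)}\ge6-4\int wy.\tag{16}$$
Here we used $\int dr/\max(r,s)=1-\log s$. The two sides of (16) differ by $O(\|y-1\|_\infty^2)$ when $y$ is uniformly close to $1$.

By homogeneity, (16) implies $\int wy\ge\sqrt2/\sigma(y)$. For $\sigma(y)\le1$, Jensen's inequality now gives
$$\log\int\cosh(uy)\ge u\int wy-\int w\log w-\log2\ge\sqrt2\,u-\Big(\log2+\int w\log w\Big).$$
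Using $\Gamma'(2)=1-\gamma_{\mathrm E}$, $\Gamma'(3)=3-2\gamma_{\mathrm E}$ and one integration by parts,
$$\int w\log w=\big(\tfrac54-\gamma_{\mathrm E}\big)+\big(\log2+\tfrac34\big)-\log4=c_0-\log2.$$
Thus $D\le c_0$.

For the reverse bound, clip $w$ to $[1/k,k]$ to obtain $w_k$. Take $y=b+\log w_k$ and let $b\to\infty$. By the near-equality in (16),
$$\frac{\sqrt2}{\sigma(y)}=b+\int w\log w_k+o(1),\qquad\log\int\cosh y=b-\log2+\log\int w_k+o(1).$$
Taking $u=1/\sigma(y)$ gives $D(\infty)\ge\log2+\int w\log w_k-\log\int w_k$. The right side tends to $c_0$ as $k\to\infty$.

(d) As $u\to0$, the bound $1+\frac{u^2}2\int y^2\le e^{u^2/2}$ gives
$$\mathbb E(Y-X_u)^2=\int y^2-1\to0.$$
For smooth compactly supported $f$, it follows that $\mathbb E(f'(X_u)-X_uf(X_u))=\mathbb E((Y-X_u)f(X_u))\to0$. Stein's characterization identifies every weak limit point as the standard Gaussian.

As $u\to\infty$, the bound $\psi(u)\le\sqrt2u$ gives $\mathbb P\{y(U)>\sqrt2+t\}\le2e^{-ut}$. Hence $J(s)\le\sqrt2s+2/u$, and $\liminf q(s)\ge\log(1/s)/\sqrt2$. Both $q$ and $\log(1/s)/\sqrt2$ have unit $L^2$-norm. Fatou's lemma, applied to their inner product, gives convergence in $L^2$. ∎

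*Proof of Lemma 11.* Put $W=L+\sum_i\psi(u_i)$. By Lemma 9(c),
$$W\ge\min\Big(1,\frac L{c_0n}\Big)\sqrt2\sum_{i\le n}u_i.$$
Hölder's inequality gives the lower bound in (12). For the upper bound, choose $u_i\propto\lambda_i^{2/3}$ for $i\le n$, with sum $L$. For $i>n$, choose $u_i^2\propto\lambda_i$, with $\sum_{i>n}u_i^2=L$. Then $W\le(1+\sqrt2+\frac12)L\le3L$.

For (13), rearrangement lets us assume that $u$ is nonincreasing. Put $b=\|u_{>n}\|_2$. By the Cauchy–Schwarz inequality, it suffices to prove $(1+2L/n)W\ge\sqrt{2L}\,b$. We may assume that $W\le\sqrt{2L}\,b$.

The convex conjugate of $\log\cosh$ is $\sum_{k\ge1}s^{2k}/(2k(2k-1))$ for $|s|\le1$. Hence
$$\psi(u)\ge su-s^2/2-s^4/5\qquad(0\le s\le1).$$
Applying this with $s=\sqrt{L/n}$ for $i\le n$ gives $W\ge\sqrt{nL}\,u_n$. Therefore, for $i>n$,
$$s_i:=\sqrt{2L}\,u_i/b\le2\sqrt{L/n}\le1.$$
Applying it with these $s_i$ gives $W\ge\sqrt{2L}\,b-8L^2/(5n)$. Since $W\ge L$, the claim follows. ∎

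## Appendix B: Solving the optimization problem (P2)

We prove Theorem 8. By homogeneity, assume that $\epsilon+\gamma=1$ and $\|\lambda\|_2=1$. Then $V\ge\frac14$ by (3). Put $z_i=\lambda_iy_i$ and $S_z=\sum_iR_iz_i(U_i)$, and define
$$F(z)=\Big(\sum_i\lambda_i^2\sigma(z_i)^2\Big)^{1/2},\qquad\nu(z)=\sup_{\mathbb P(A)>0}\frac{\mathbb E(S_z\mathbf 1_A)}{\epsilon\,\mathbb P(A)+\gamma}.$$
The problem is to minimize $F$ subject to $\nu\le1$. The function $\nu$ is sublinear, and $|\nu(z)-\nu(z')|\le\sum_i\|z_i-z_i'\|_\infty$.

*Discretization.* Apply Lemma 7 to a nearly optimal point. Each $z_i$ then has $O(\eta^{-1}\log(1/\eta))$ steps. Its values are at most $18/\eta^2$, because $\int z_i\le2$. Replace $z_i$ by $(z_i+\eta/K)/(1+\eta)$, which keeps $\nu\le1$. We obtain a feasible point with $F\le(1+C\eta)V$ in the cube where all step values lie in $[\eta/(2K),19/\eta^2]$.

*Objective.* On this cube, $F$ is convex and at most $F_0=3K/\eta$. By monotonicity and homogeneity, its Lipschitz constant is $\mathrm{poly}(K,1/\eta)$. Since $q$ is piecewise logarithmic, $F$ and its gradient have elementary closed forms. We minimize $F+F_0[\nu-1]_+$ over the cube. For any point $z$ of the cube, $z/\max(1,\nu(z))$ is feasible, and its error is at most this penalized value.

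*Subgradients.* Round the step values to multiples of a mesh $\zeta$. Then $S_z$ takes $\mathrm{poly}(K,1/\eta,1/\zeta)$ values. Convolution computes its law and the laws of the sums with one coordinate omitted. At the rounded point, the supremum defining $\nu$ is attained by an event $A=\{S_z\ge t\}$, which we find by enumeration.

These laws also give the coefficients of the linear function
$$z'\mapsto\frac{\mathbb E(S_{z'}\mathbf 1_A)}{\epsilon\,\mathbb P(A)+\gamma}.$$
This function is everywhere at most $\nu$, and it is within $2K\zeta$ of $\nu$ at the unrounded point. It therefore provides an approximate subgradient.

*Optimization.* With $1/\zeta=\mathrm{poly}(K,1/\eta)$, the projected subgradient method reaches additive accuracy $\eta$ in $\mathrm{poly}(K,1/\eta)$ steps. Round its output, compute $\nu$ exactly, and rescale. Finally, sort the steps of each curve into nonincreasing order. This leaves $\nu$ unchanged and does not increase $F$.

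The result is feasible and has error at most $(1+C\eta)V$. Replacing $\eta$ by $\eta/C$ completes the proof. ∎
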